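# PROBE: How Much of a Large Network Is Needed to Compare Two Membership Profiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether two given nodes share a membership profile is a local question, yet the SIMPLE test of Fan, Fan, Han and Lv and its successors answer it from the whole adjacency matrix. We ask how many entries have to be read, when each may be chosen in the light of the earlier ones. Consider the degree-corrected mixed membership model with edge density $\theta$, community contrast $\delta$ and profile separation $\varepsilon$. For large networks the answer is
$$\min\Big\{\frac1{\theta^{3/2}\delta^3\varepsilon}+\frac1{\theta\delta^6\varepsilon^2},\ \ \frac1{\theta^{3/2}\delta^4\varepsilon}+\frac1{\theta\delta^4\varepsilon^2}\Big\}$$
up to a polylogarithmic factor. This budget has four phases and does not involve the network size $n$. For fixed $\delta$ we remove the logarithms and go down to the finest detectable separation, where the budget is of order $n+\sqrt n/\theta$. A design chosen in advance needs at least of order $\theta^{-2}\delta^{-4}\varepsilon^{-2}$ entries. The upper bounds come from a Hotelling statistic built on path counts. The lower bounds come from an expansion of the score over trails that remains valid under arbitrary adaptive sampling.

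## 1 Introduction

In many networks each entry of the adjacency matrix has a price. It may be the outcome of an assay on two proteins, a comparison of two specimens, or a question put to a respondent. Often, too, only a few nodes are of interest.

Fan, Fan, Han and Lv (2022) introduced a basic inference problem of this local kind. In the degree-corrected mixed membership (DCMM) model of Jin, Ke and Luo (2017), each node $a$ has a membership profile $\pi_a$, and one tests $\pi_i=\pi_j$ for a given pair of nodes. Their SIMPLE test compares two rows of the leading eigenvectors. Later work relaxed its conditions (Du and Tang, 2023), treated groups of nodes and weak signals (Fan, Fan, Lv and Yang, 2022), and gave inference on the profiles themselves (Bhattacharya, Fan and Hou, 2023). All these methods use about $n^2/2$ entries. This paper determines how many the question requires.

We propose profile comparison by exploration (PROBE). It samples neighbors of $i$ and of $j$, counts short paths from each of them to a few random anchor nodes, and compares the two samples of counts. Its cost is the quantity in the abstract. Our main result is that no design, however it adapts, does better by more than a polylogarithmic factor.

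Budgeted observation of block models has mostly been studied for global goals. Yun and Proutière (2014), Mazumdar and Saha (2017) and Basu et al. (2026) recover the labels of all nodes, so their budgets grow with $n$. So do the costs of the clustering oracles of Gluch et al. (2021), which read adjacency lists. The closest work is Giraud et al. (2019), who read entries adaptively in order to find many edges. In our notation, they show that community structure gives sublinear regret only beyond about $\theta^{-2}\delta^{-4}$ entries. Three of our four phases lie below that budget. Conlon et al. (2018) show that finding a triangle in a random graph of density $\theta$ takes of order $\theta^{-3/2}$ queries, and our exponent $3/2$ has the same origin. Comparing nodes with anchors through the edges between their neighborhoods is an idea of Abbe and Sandon (2015). We know of no earlier upper or lower bound on the budget for testing two profiles.

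The main difficulty is the lower bound. When $\varepsilon$ is small, a design can learn much about the communities before it can separate $i$ from $j$, so a comparison with a structureless graph is of no use. The information percolation bounds of Abbe and Boix-Adserà (2020) and Polyanskiy and Wu (2020) charge the correct factor $\delta^2$ per edge, but they concern a set of pairs fixed in advance. We instead integrate by parts in the continuous memberships, in the manner of the random walk representation of Brydges, Fröhlich and Spencer (1982). This writes the score as the conditional mean of a sum over trails, and that sum is a martingale under every design. Sohn and Wein (2025) use a related dual argument for low-degree estimation.

Section 2 sets up the problem. Section 3 presents PROBE and the main theorems, and Section 4 discusses what remains open. The Supplementary Material contains the proofs.

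## 2 Statistical inference on a budget

### 2.1 Model setting

Let $X=(x_{ab})$ be a symmetric $n\times n$ adjacency matrix whose entries above the diagonal are independent Bernoulli variables with means
$$h_{ab}=\theta_a\theta_b\,\pi_a^TP\pi_b .$$
Here $\theta_a>0$ is a degree parameter, $\pi_a\in\mathbb R^K$ is a probability vector, and $\Pi=(\pi_1,\dots,\pi_n)^T$. Fix $K\ge2$ and $\kappa\ge10K$. The numbers $\theta,\delta,\varepsilon\in(0,1/2]$ may depend on $n$.

**Condition 1.** For all $a$, $\sqrt\theta/\kappa\le\theta_a\le\sqrt\theta$. Moreover $\lambda_{\min}(\Pi^T\Pi)\ge n/\kappa$.

**Condition 2.** The matrix $P$ is symmetric, with entries in $[0,1]$ and unit diagonal. Its eigenvalues have modulus at least $\delta$.

No pure nodes or eigengaps are assumed, and the eigenvalues may differ in sign and order. For given nodes $i\neq j$ we test
$$H_0:\pi_i=\pi_j\qquad\text{versus}\qquad H_a:\|\pi_i-\pi_j\|\ge\varepsilon .$$

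### 2.2 Technical preparation

A *design* with budget $Q$ reads at most $Q$ off-diagonal entries, one at a time. Each choice may depend on earlier answers, on external randomness and on $(n,\theta,\delta,\varepsilon)$. The design is *fixed* if its choices do not depend on the answers.

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. Let $Q_{\rm ad}$ be the least budget with which some design and test have size at most $\alpha$ and power at least $1-\beta$, uniformly under Conditions 1–2. It is infinite if there is none. Define $Q_{\rm fix}$ likewise for fixed designs. Put
$$Q_3=\frac1{\theta^{3/2}\delta^3\varepsilon}+\frac1{\theta\delta^6\varepsilon^2},\qquad Q_4=\frac1{\theta^{3/2}\delta^4\varepsilon}+\frac1{\theta\delta^4\varepsilon^2},\qquad Q_*=\min(Q_3,Q_4),$$
and let $\omega=1/(\theta\delta\varepsilon)$ and $\ell=\log\omega$. Unless stated otherwise, the constants $c,C,n_0$ and those implicit in $\lesssim$ and $\asymp$ depend only on $(K,\kappa,\alpha,\beta)$.

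## 3 PROBE and its optimality

### 3.1 The PROBE test

Choose integers $r$ and $1\le s\le k$, and numbers $D_1,\dots,D_{k+1}\ge1$. Let $n_t=\lceil D_t/\theta\rceil$.

1. Draw disjoint layers $L_0,\dots,L_k$ of sizes $r,n_1,\dots,n_k$ uniformly from the nodes other than $i,j$. Independently assign each remaining node to $i$ with probability $n_{k+1}/n$, to $j$ with the same probability, and otherwise to neither. The assigned nodes form $L_{k+1}$. Let $S_i$ consist of those assigned to $i$ and adjacent to $i$, and define $S_j$ likewise.

2. Give the anchors $a\in L_0$ the standard basis vectors $y_a\in\mathbb R^r$. For $b\in L_t$, set $y_b=\sum_{a\in L_{t-1}}x_{ab}y_a$.

3. Let $M_i,M_j$ be the sizes of $S_i,S_j$, and $\bar y_i,\bar y_j$ the means of $y$ over them. Let $\widehat\Sigma$ be the sample covariance over $S_i\cup S_j$, with divisor $M_i+M_j-1$. Reject when
$$T=\frac{M_iM_j}{M_i+M_j}(\bar y_i-\bar y_j)^T\widehat\Sigma^{+}(\bar y_i-\bar y_j)>\frac r\alpha .$$
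Here $\widehat\Sigma^+$ is the pseudoinverse, and $T=0$ if a sample is empty.

The counts are computed by exploring from both ends. Initially the anchors and $S_i\cup S_j$ are *reached*. For $t=1,\dots,s$, read the entries between $L_t$ and the reached nodes of $L_{t-1}$, and declare their neighbors in $L_t$ reached. For $t=k,\dots,s+1$, do the same from $L_{t+1}$ to $L_t$. Finally read the entries between the reached nodes of $L_s$ and of $L_{s+1}$. These entries determine $T$. If the budget runs out, accept $H_0$.

**Theorem 1.**

i) PROBE has size at most $\alpha$ in every DCMM model.

ii) If $n\ge CQ_*$, then PROBE with suitable layers, $k\le2$ and budget $CQ_*$ has power at least $1-\beta$ under Conditions 1–2.

The costs $Q_3$ and $Q_4$ correspond to paths with three and four edges from $i$ or $j$ to an anchor.

### 3.2 The minimal budget

**Theorem 2.** For all $n\ge n_0$,
$$Q_{\rm ad}\gtrsim \frac{Q_*}{\ell^6}\qquad\text{and}\qquad Q_{\rm ad}\gtrsim\frac1{\theta^{3/2}\varepsilon}+\frac1{\theta\delta^4\varepsilon^2}.$$
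If $n\theta\delta^2\varepsilon^2\le c$, then $Q_{\rm ad}=\infty$.

For $n\ge CQ_*$, Theorems 1 and 2 give the following diagram. It is exact up to constants in phase IV, and up to a factor $\ell^6$ elsewhere.

| Phase | Separation | Minimal budget | Path length |
|---|---|---|---|
| I | $\varepsilon\ge\sqrt\theta/\delta^3$ | $\theta^{-3/2}\delta^{-3}\varepsilon^{-1}$ | 3 |
| II | $\sqrt\theta/\delta^2\le\varepsilon\le\sqrt\theta/\delta^3$ | $\theta^{-1}\delta^{-6}\varepsilon^{-2}$ | 3 |
| III | $\sqrt\theta\le\varepsilon\le\sqrt\theta/\delta^2$ | $\theta^{-3/2}\delta^{-4}\varepsilon^{-1}$ | 4 |
| IV | $\varepsilon\le\sqrt\theta$ | $\theta^{-1}\delta^{-4}\varepsilon^{-2}$ | 4 |

**Remark.** In phases I and III the detectable separation falls like $1/Q$, faster than the usual $1/\sqrt Q$. There a larger budget buys both more neighbors of $i$ and $j$ and a better measurement of each neighbor, and the two gains multiply.

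For fixed contrast, neither the logarithms nor the requirement $n\ge CQ_*$ is needed. The sparsity assumption below is that of Fan, Fan, Han and Lv (2022).

**Theorem 3.** Fix $\delta$ and $c_1\in(0,1)$, and let the constants depend on them. If $n\ge n_0$, $\theta\ge n^{-c_1}$ and $n\theta\varepsilon^2\ge C$, then
$$Q_{\rm ad}\asymp\frac1{\theta^{3/2}\varepsilon}+\frac1{\theta\varepsilon^2}.$$

In particular, at $\varepsilon^2=C/(n\theta)$, the finest order detectable from the whole matrix, $Q_{\rm ad}\asymp n+\sqrt n/\theta$. When $\theta\ge n^{-1/2}$, the resolution of SIMPLE thus costs as much as a bounded number of rows.

### 3.3 Fixed designs

**Theorem 4.** For $n\ge n_0$, $Q_{\rm fix}\gtrsim\theta^{-2}\delta^{-4}\varepsilon^{-2}$. This order is attained if $\varepsilon\le(\theta\delta^2)^{1/q}$ and $n\theta\delta^2\varepsilon^2\ge C$, where $q$ is any fixed positive integer on which the constants may depend.

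Fixed designs include random subnetworks, random rows and random entries. All of them need at least of order $\theta^{-1/2}Q_*$ entries, and of order $Q_*/\theta$ in phase IV.

## 4 Discussions

Two profiles can be compared at a cost set by density, contrast and separation alone, and in sparse networks adaptivity lowers this cost by a power of the density. Three questions remain. We do not know whether the factor $\ell^6$ can be removed when $\delta\to0$. When $\delta\to0$ and $n\ll Q_*$, the lower bound still holds but we have not matched it in general. Finally, our least favorable networks have mixed memberships, so the lower bounds are not proved for the subclass with only pure nodes.

---

# Supplementary Material

## A Proofs of main results

The upper bounds choose $D_1,\dots,D_{k+1}$ in Lemma 1. By Markov's inequality, a budget of $2/\beta$ times the expected cost loses at most $\beta/2$ in power. The lower bounds follow from Lemma 3.

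### A.1 Proof of Theorem 1

i) Under $H_0$, $h_{il}/\theta_i=h_{jl}/\theta_j$ for all $l$. Condition on $L_0,\dots,L_k$, on the entries not involving $i,j$, and on $S_i\cup S_j$. Each member of this union then lies in $S_i$ independently with probability $\theta_i/(\theta_i+\theta_j)$. Given also $M_i$, the split is uniform, so $\bar y_i-\bar y_j$ has mean zero and covariance $(M_i^{-1}+M_j^{-1})\widehat\Sigma$. Hence $ET\le r$, and Markov's inequality applies. Stopping early only removes rejections.

ii) Suppose $Q_3\le Q_4$, which forces $\varepsilon\ge\sqrt\theta$. Take $k=s=1$ and $D_1=D_2=D=C\theta^{-1/2}\delta^{-3}\varepsilon^{-1}$. Then $R_1\le2C_1/(\delta^2D)\le1$. Condition (1) holds because $D\delta^2\varepsilon^2\ge C$ and $\theta D^2\delta^6\varepsilon^2=C^2$. The cost is of order $D/\theta+D^2\asymp Q_3$.

Otherwise take $k=2$, $s=1$, $D_1=D_3=D=C\theta Q_4$ and $D_2=2C_1$. Then $R_1\le2C_1/(\delta^2D)\le1$ and $R_2\le\theta/2+C_1/(\delta^4D)\le1$. Condition (1) holds because $D\delta^4\varepsilon^2\ge C$ and $\theta D^2\delta^8\varepsilon^2\ge C^2$. Since $n_2\asymp1/\theta$, the cost is of order $D/\theta\asymp Q_4$.

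In both cases $\sum_tn_t\lesssim Q_*$, so the layers fit. ∎

### A.2 Proof of Theorem 2

*The least favorable family.* Let all $\theta_a=\sqrt\theta$. Let $P$ be the identity except that $P_{12}=P_{21}=1-\delta$. Let $\mathcal W$ be a set of $\lfloor n/2\rfloor$ nodes other than $i,j$, or all such nodes if $K=2$. For $a\in\mathcal W\cup\{i,j\}$ put
$$\pi_a=\big(\tfrac{1+\sigma_a}2,\tfrac{1-\sigma_a}2,0,\dots,0\big)^T,$$
where $\sigma_j=0$, $\sigma_i=u$, and the other $\sigma_a$ are independent and uniform on $[-1,1]$. The remaining nodes are pure and are split evenly among communities $3,\dots,K$.

Condition 2 holds. By the law of large numbers, Condition 1 holds with probability tending to one. The value $u=0$ gives $H_0$, and $u=\sqrt2\varepsilon$ gives $H_a$.

Entries involving $j$ or a pure node are independent of everything else and have known laws, so we count them as external randomness. For any other pair $e=ab$, write $x_e=\zeta_eY_e$. Given $\sigma$, all these variables are independent, $\zeta_e$ is Bernoulli$(p)$ with $p=2\theta$, and $Y_e$ has law $f(\cdot,\sigma_a\sigma_b)$, where
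$$f(1,z)=\tfrac12-\tfrac\delta4(1-z),\qquad f(0,z)=1-f(1,z).$$
Call $e$ a *link* if $\zeta_e=1$. The *transcript* $\mathcal T$ records $\zeta_e$ for each pair read, and $Y_e$ for each link among them. It determines all that the design has seen.

Fix the external randomness. Let $\mathbb P_u$ be the law of $\mathcal T$, averaged over $\sigma$, and let $I(u)$ be its Fisher information. By the Cauchy–Schwarz inequality,
$${\rm TV}(\mathbb P_0,\mathbb P_{\sqrt2\varepsilon})\le\tfrac12\int_0^{\sqrt2\varepsilon}\sqrt{I(u)}\,du .$$
For $n\ge n_0$, a successful test makes the left side at least $(1-\alpha-\beta)/2$ for some value of the external randomness. So it requires $\varepsilon^2\sup_uI(u)\gtrsim1$.

*Conclusion.* Parts (a)–(c) of Lemma 3 give the last two claims. They also give the first claim when $\chi:=\sqrt\theta/\varepsilon\ge1$. Now let $\chi<1$ and $Q\le cQ_*/\ell^6$, so that $Q\le\omega^5$. Put $B=\theta^2Q$, and note that
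$$\theta^2Q_3=\chi/\delta^3+\chi^2/\delta^6,\qquad \theta^2Q_4=(\chi+\chi^2)/\delta^4 .$$

If $\chi\le\delta^3$, then $B\le2c\ell^{-6}\chi/\delta^3\le1$. Part (d) gives
$$\varepsilon^2I\lesssim\ell^2(B+\delta^6B^2/\chi^2)\lesssim c .$$
If $\delta^3<\chi<1$, then $B\le2c\ell^{-6}\min(\chi^2/\delta^6,\chi/\delta^4)$. Part (e) gives
$$\varepsilon^2I\lesssim\delta^4B+\ell^6(\delta^6B+\delta^8B^2)/\chi^2\lesssim c .$$
For small $c$, no test succeeds. ∎

### A.3 Proof of Theorem 3

The lower bound is in Theorem 2. For the upper bound, choose an integer $q$ with $c_1(1+1/q)<1$. Take $k=2q$ and $s=q$, and let $C'=2C_1/\delta^2$ and $F_0=\min(\theta^{-1/2}\varepsilon^{-1},\theta^{-1})$. Set
$$D_t=C'F_0^{1/q}\ \ (t\le q),\qquad D_t=C'(\theta F_0)^{-1/q}\ \ (q<t\le 2q),\qquad D_{k+1}=C\varepsilon^{-2}.$$
The products $\rho_t=\prod_{m\le t}(C'/D_m)$ are nonincreasing, from $\rho_0=1$ to $\rho_k=\theta$. By induction $R_t\le\rho_t$, so (1) holds.

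We have $n_t\lesssim\theta^{-1-1/q}=o(n)$ for $t\le k$, and $n_{k+1}\lesssim1/(\theta\varepsilon^2)$, so the layers fit. Finally $F\asymp F_0$, $F'\asymp\max(\theta^{-1/2}\varepsilon^{-1},\varepsilon^{-2})$ and $FF'\asymp1/(\theta\varepsilon^2)$. This gives the stated cost. ∎

### A.4 Proof of Theorem 4

The lower bound follows from Section A.2 and Lemma 3(f). For the upper bound, let PROBE read all entries between consecutive layers, which is a fixed design. Take $k=q+1$ and
$$D_t=2C_1\delta^{-2}(\theta\delta^2)^{-1/q}\ \ (t\le q),\qquad D_k=2C_1\delta^{-2},\qquad D_{k+1}=2C_2\delta^{-2}\varepsilon^{-2}.$$
Induction gives $R_t\le(\theta\delta^2)^{t/q}$ for $t\le q$ and $R_k\le\theta\delta^2$, so (1) holds. The assumption on $\varepsilon$ gives $n_t\lesssim1/(\theta\delta^2\varepsilon)$ for $t\le q$. Hence the layers fit, and the expected cost is of order $\sum_tn_tn_{t+1}\lesssim\theta^{-2}\delta^{-4}\varepsilon^{-2}$. ∎

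## B Key lemmas and their proofs

### B.1 Lemma 1 and its proof

**Lemma 1.** Fix $k$ and let constants depend on it. There are $C_1\ge1$ and $C_2$ such that the following holds under Conditions 1–2, with $r=\lceil C_1\rceil$. Define
$$R_0=1,\qquad R_t=C_1(\theta+R_{t-1}/\delta^2)/D_t .$$
Suppose that $2+r+\sum_{t=1}^{k+1}n_t\le n/(2\kappa^3)$ and
$$\max_{t\le k}R_t\le1,\qquad D_{k+1}\delta^2\varepsilon^2\ge C_2\Big(1+\frac{R_k}{\theta\delta^2}\Big).\tag{1}$$
Then PROBE without a budget cap has power at least $1-\beta/2$. Its expected cost is at most of order
$$(F+F')/\theta+F\min(F',n_{s+1}),\qquad\text{where } F=\prod_{t\le s}D_t,\quad F'=\prod_{t>s}D_t .$$

*Proof.* **Cost.** Condition on $L_0,\dots,L_k$. Since $h_{ab}\le\theta$, the expected number of reached nodes in $L_t$ is $O(\prod_{m\le t}D_m)$ for $t\le s$, and $O(\prod_{m\ge t}D_m)$ for $t>s$. The expected cost of finding them is at most of order $1/\theta$ times these products. The reached sets in $L_s$ and $L_{s+1}$ are independent, which gives the last term.

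**Information carried by the counts.** Put $v_a=\theta_a\pi_a/\sqrt\theta$, so that $\|v_a\|\le1$ and $h_{ab}=\theta v_a^TPv_b$. Let $U_t$ be the set of nodes outside $\{i,j\}\cup L_0\cup\dots\cup L_{t-1}$, and let $G_t$ be the average of $v_av_a^T$ over $U_t$. With $g=1/(2\kappa^3)$, Condition 1 gives $\sum_{U_t}v_av_a^T\succeq gnI$, and so $G_t\succeq gI$.

Let $\eta=\beta/(8k+8)$ and $C_1=4/(g^2\eta)$. Call $L_t$ *good* if some linear map sends the vectors $y_a$, $a\in L_t$, to vectors $q_a\in\mathbb R^K$ with
$$\sum_{a\in L_t}q_av_a^T=I,\qquad\sum_{a\in L_t}\|q_a\|^2\le R_t .$$
The map may depend on the unknown parameters, as it is used only in the analysis.

Condition on the layers up to $L_{t-1}$ and the entries among them, and suppose $L_{t-1}$ is good. For $b\in U_t$ let
$$z_b=(\theta P)^{-1}\sum_{a\in L_{t-1}}x_{ab}q_a .$$
These vectors are independent, and on $L_t$ they are a linear function of $y_b$. With $m_t=1+R_{t-1}/(\theta\delta^2)$, they satisfy $Ez_b=v_b$ and $E\|z_b-v_b\|^2\le m_t-1$. For $t=0$ the same holds with $z_b=v_b$ and $m_0=1$, since the anchors carry basis vectors.

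For $t\le k$, let $\widehat G$ be the average of $z_bv_b^T$ over $L_t$. Sampling without replacement does not increase variance, so
$$E\|\widehat G-G_t\|_F^2\le m_t/|L_t|\le R_t/C_1 .$$
With probability at least $1-2\eta$, therefore, $\|\widehat G-G_t\|\le g/2$ and $\sum_{L_t}\|z_b\|^2\le|L_t|m_t/\eta$. Then $q_b=\widehat G^{-1}z_b/|L_t|$ shows that $L_t$ is good. Thus $L_k$ is good with probability at least $1-\beta/4$.

**The two samples.** Condition as above with $t=k+1$, and drop this subscript. Let $\mu$ be the mean of $v$ over $U$, and $a_i=\mu^TP\pi_i\in(0,1]$. Put
$$\nu_i=\frac{\sum_Uh_{il}v_l}{\sum_Uh_{il}}=GP\pi_i/a_i ,$$
and similarly for $j$. With $\Delta=\pi_i/a_i-\pi_j/a_j$ we have $\pi_i-\pi_j=a_i\{\Delta-(\mathbf 1^T\Delta)\pi_j\}$. Hence $\|\Delta\|\ge\varepsilon/(1+\sqrt K)$, and $\|\nu_i-\nu_j\|\gtrsim\delta\varepsilon$.

Each coordinate of $\sum_Uv_l$ is at least $gn$, and $P\ge I$ entrywise. So $EM_i\asymp EM_j\asymp D$, where $D\ge C_2$.

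Let $e$ be the unit vector along $\nu_i-\nu_j$. The $z_l$ are independent of $S_i,S_j$. Thus $\sum_{S_i}e^T(z_l-\nu_i)$ has mean zero and variance $O(Dm)$, and $\sum_{S_i}(e^Tz_l)^2$ has mean $O(Dm)$. The same holds for $j$. For large $C_2$, with probability at least $1-\beta/4$:

- $M_i\asymp M_j\asymp D$;
- the two sample means of $e^Tz$ differ by at least $c\delta\varepsilon-C\sqrt{m/D}\ge c\delta\varepsilon/2$;
- the sample variance of $e^Tz$ over $S_i\cup S_j$ is $O(m)$.

By the Cauchy–Schwarz inequality, $T$ is at least the same statistic computed from any linear function of $y$. Hence $T\gtrsim D\delta^2\varepsilon^2/m\ge C_2$, and $T>r/\alpha$ for large $C_2$. ∎

### B.2 Lemma 2 and its proof

From now on we work in the setting of Section A.2, with a deterministic design that reads distinct pairs $e_1,e_2,\dots$. The nodes of $\mathcal W$ are exchangeable. Relabeling them in order of first use, we may assume that the design stays within a fixed set of at most $2Q+1$ nodes.

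Let $E_t$ be the set of links among the first $t$ pairs, $E$ the final set, and $N=|E|$. Then $EN\le pQ$ and $EN^2\le pQ+p^2Q^2$. For $e=ab$ define
$$\xi_e=\frac{2Y_e-1}{4f(Y_e,\sigma_a\sigma_b)},\qquad\tau_a=\frac{1-\sigma_a^2}2 .$$
Then $|\xi_e|\le1$ and $\partial_z\log f=\delta\xi_e$. Write $\zeta_t,\xi_t$ for the values at $e_t$. Our filtration is generated by all of $\sigma$ and the transcript up to time $t$. Given the past, $\zeta_t$ is Bernoulli$(p)$, and $\xi_t$ is independent of it with mean zero.

A *trail* $\gamma=a_0a_1\cdots a_m$, with $a_0=i$, is a walk along distinct links of $E$. It is a *path* if its nodes are distinct. Its weight is
$$\Psi(\gamma)=\delta^m\,\xi_{a_0a_1}\cdots\xi_{a_{m-1}a_m}\,\tau_{a_1}\cdots\tau_{a_{m-1}}\,\sigma_{a_m}.$$
To *expand* a path is to replace it by all its extensions by one further link, or to delete it if there are none.

A family of trails is *complete* if it arises from the trails of length one by expansions chosen as a function of $\mathcal T$. It is *predictable* if the membership of each trail is settled when its newest link is found, without using the value $Y$ on that link. In that case let $\phi_t$ be the sum of $\Psi(\gamma)/\xi_t$ over the trails that would join the family if $e_t$ were a link. This coefficient is a function of the past.

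**Lemma 2.** For a complete family, $I(u)\le E\big(\sum_\gamma\Psi(\gamma)\big)^2$. For a predictable family,
$$E\Big(\sum_\gamma\Psi(\gamma)\Big)^2\le E\sum_t\zeta_t\phi_t^2=p\,E\sum_t\phi_t^2 .$$

*Proof.* Whatever the design, the probability of a transcript given $\sigma$ is $\mathcal L=\prod_{ab\in E}f(Y_{ab},\sigma_a\sigma_b)$ times a factor free of $\sigma$ and $u$. Differentiating in $u$ shows that the score is $E[\sum_{l:\,il\in E}\Psi(il)\mid\mathcal T]$.

Let $\gamma$ be a path ending at $a$. For a link of $\gamma$, the product $\xi_ef=\pm1/4$ does not depend on $\sigma$. As a function of $\sigma_a$, therefore, $\Psi(\gamma)\mathcal L$ is a constant times $\sigma_a\psi(\sigma_a)$, where $\psi$ is the product of $f$ over the other links at $a$. Now
$$\int_{-1}^1\sigma_a\psi\,d\sigma_a=\int_{-1}^1\tau_a\psi'\,d\sigma_a,\qquad\psi'=\psi\sum_d\delta\xi_{ad}\sigma_d ,$$
with the sum over those other links. Thus $E[\Psi(\gamma)\mid\mathcal T]=\sum_dE[\Psi(\gamma d)\mid\mathcal T]$.

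The score is therefore the conditional mean of the sum over any complete family, and Jensen's inequality gives the first claim. For a predictable family the sum equals $\sum_t\zeta_t\xi_t\phi_t$, a martingale, which gives the second. ∎

### B.3 Lemma 3 and its proof

**Lemma 3.** Let $B=\theta^2Q$. Uniformly over $u\in[0,1]$ and designs with budget $Q\ge1$:

(a) $I\lesssim\delta^2\theta n$.

(b) $I\lesssim\delta^4\theta Q$.

(c) $I\lesssim\theta^2Q+\theta^3Q^2$.

(d) If $B\le1$, then $I\lesssim\ell^2(B+\delta^6B^2/\theta)$.

(e) If $Q\le\omega^5$, then $I\lesssim\delta^4B+\ell^6(\delta^6B+\delta^8B^2)/\theta$.

(f) If the design is fixed, then $I\lesssim\delta^4B$.

*Proof.* Each part uses a complete family, split into a bounded number of predictable ones. Call a path $ilb$ *forward* if $il$ was found before $lb$. Let $d_b(t)$ be the degree of $b$ in $E_t$, and $w_b(t)$ the number of forward paths $ilb$ in $E_t$. We omit $t$ for final values. Note that $\sum_bw_b\le\sum_bd_b=2N$. Define the martingales
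$$Z_b(t)=\sum_{c:\,bc\in E_t}\xi_{bc}\sigma_c,\qquad A_b(t)=\sum_{l:\,ilb\text{ forward in }E_t}\xi_{il}\xi_{lb}\tau_l .$$
Doob's inequality gives
$$E\sum_b\max_tZ_b(t)^2\le8pQ.\tag{2}$$

In (d) and (e) we have $Q\le\omega^5$, and we work on the events of Lemma 4. The families there have at most $(2Q)^4$ trails, so the exceptional events contribute $O(\omega^{-50})=O(\delta^4B)$. Since an empty sum is zero, Lemma 4(iii) gives
$$Z_b(t)^2\lesssim\ell\,d_b(t),\qquad A_b(t)^2\lesssim\ell\,w_b(t).\tag{3}$$

**Parts (a), (b), (f).** For (a), use the trails of length one. For (b), expand each of them once. A link avoiding $i$ is the newest link of at most two of the resulting trails, and a link $il$ has coefficient $\delta^2\tau_lZ_l(t-1)$. Now apply (2). For a fixed design, the same sum has at most $2Q$ terms $\delta^2\zeta_{il}\xi_{il}\zeta_{lb}\xi_{lb}\tau_l\sigma_b$. They are orthogonal given $\sigma$, which gives (f).

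**Part (c).** Call $i$ *active* from the start, and any other node active once it lies on a discovered link. A pair is *crossing* if both ends are active when it is read. At most $N(2N+1)$ crossing pairs are read, and at most $2N$ of them contain $i$.

A link that is not crossing activates a node, which we call the child of the other end. If it activates both ends, choose one as the child. These links form a forest in which $i$ is a root. A *descent* is a walk from parents to children.

Expand every descent from $i$. Each resulting trail is a descent from $i$, possibly empty, followed by a crossing link. That link is the newest in the trail, and it ends at most two such trails. Hence $I\le4p\,E[N(2N+1)]$.

**Part (d).** In the family just built, the trails of length one contribute $O(pEN)$. Those of length at least three contribute $O(\delta^6pEN^2)$.

The trails of length two are forward paths $ilb$ with $lb$ crossing. Expand each of them, and keep expanding along descents from $b$ whose links are newer than $lb$. These descents enter only nodes activated after $lb$ was found, so only paths are expanded. Two kinds of trail result.

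- The first kind is $ilbc$ with $bc$ older than $lb$. Its newest link is $lb$, and $|\phi_t|\le\delta^3(|Z_l(t-1)|+|Z_b(t-1)|)$. By (3), the sum of $\phi_t^2$ over crossing pairs is $O(\delta^6\ell N^2)$.
- The second kind is $ilb$, then a descent of $h\ge0$ steps, then a crossing link, which is the newest. That link, its orientation and $h$ determine $b$, leaving at most $w_b$ choices of $l$. By Lemma 4(i), $|\phi_t|\le2\sum_h\delta^{3+h}\max_bw_b\lesssim\delta^3\ell$.

Altogether $I\lesssim B+\ell^2\delta^6pEN^2$, which gives (d).

**Part (e).** Expanding a path that ends at $c$ multiplies its variance by about $\delta^2d_c$, and the design may make $d_c$ large afterwards. We therefore limit the number of expanded paths that end at any one node.

Let $\Lambda=\lceil2C_0\ell\rceil$, with $C_0$ from Lemma 4. Every node has a *load*, initially zero. When a link $lb$ completes a forward path $ilb$, consider the earlier neighbors of $b$ other than $i$. Declare the $\Lambda$ of them with the highest loads *exempt* for this path, or all of them if there are fewer. Add one to the load of each of the others. Ties, and two paths completed at once, are handled in a fixed order.

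Expand all trails of length one, and then all forward paths $ilb$. Call a resulting trail $ilbc$ *stopped* if $c=i$ or $c$ is exempt for $ilb$. Otherwise it is a path; call it *continued* and expand it once more. Its status is settled when its newest link is found. Let $P_c(t)$ be the number of continued paths in $E_t$ that end at $c$. Those with newest link $lb$ are counted by the load of $c$, and the others by Lemma 4(ii). With Lemma 5 this gives
$$\max_cP_c\lesssim\ell^2(B+\ell).\tag{4}$$
We bound the trails of each length separately.

*Length two.* These paths are not forward, so their newest link is $il$, with coefficient $\delta^2\tau_lZ_l(t-1)$. Each pair $il$ is read at most once. By (2) they contribute at most $8\delta^4p^2Q\lesssim\delta^4B$.

*Length three.* A link avoiding $i$ is the newest link of at most $2(\Lambda+1)$ stopped trails. A link $bi$ has coefficient $\delta^3\tau_buA_b(t-1)$. By (3), $\sum_t\zeta_t\phi_t^2\lesssim\delta^6\ell^2N$.

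*Length four.* For each $c\ne i$, and for each node $b$ and set $\Gamma$ of at most $\Lambda$ nodes, define
$$H_c(t)=\sum_{ilbc\text{ continued in }E_t}\xi_{il}\xi_{lb}\xi_{bc}\tau_l\tau_b,\qquad J_{b,\Gamma}(t)=\sum_{\substack{bc,\,cd\in E_t\\ c\notin\Gamma\cup\{i\},\ d\neq b}}\xi_{bc}\xi_{cd}\tau_c\sigma_d .$$
Both are martingales. A new link $bc$ has coefficient $\tau_bA_b(t-1)$ in $H_c$, and any link avoiding $c$ adds at most two terms. A new link $bc$ with $c\notin\Gamma\cup\{i\}$ has coefficient $\tau_cZ_c(t-1)$ in $J_{b,\Gamma}$, and any link avoiding $b$ adds at most two terms. By (3), every squared coefficient is $O(\ell)$ times the number of terms added. There are $e^{O(\ell^2)}$ such martingales, so Lemma 4(iii) gives
$$H_c(t)^2,\ J_{b,\Gamma}(t)^2\lesssim\ell^3\,(1+\text{its number of terms at time }t).\tag{5}$$
This holds for all $\Gamma$ at once, so it applies to the exempt sets, although they are chosen adaptively.

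The newest link of a trail $ilbcd$ is $lb$, $bc$ or $cd$. For each orientation of $e_t$, the corresponding parts of $\phi_t/\delta^4$, when present, are
$$\xi_{il}\tau_l\tau_bJ_{b,\Gamma}(t-1),\qquad\tau_b\tau_cA_b(t-1)Z_c(t-1),\qquad\tau_c\sigma_dH_c(t-1),$$
where $\Gamma$ is the exempt set of $ilb$. By (3) and (5), the square of each is $O(\ell^3)$ times one plus the number of trails it represents. There are at most $\sum_cP_cd_c\le2N\max_cP_c$ trails of length four. By (4),
$$\sum_t\zeta_t\phi_t^2\lesssim\delta^8\ell^5(B+\ell)N .$$

Adding the three contributions and using $EN\le2B/\theta$ proves (e). ∎

## C Additional technical details

### C.1 Lemma 4 and its proof

For node sets $S,S'$, let $e(S,S')$ be the number of ordered pairs in $S\times S'$ that are links, whether read or not.

**Lemma 4.** Let $Q\le\omega^5$. Each statement below holds with probability at least $1-\omega^{-100}$.

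(i) $N\lesssim\theta Q+\ell$ and $\max_bw_b\lesssim B+\ell$. For an absolute constant $C_0$ and all $S,S'$,
$$e(S,S')\le C_0\big(p|S||S'|+\ell|S|+\ell|S'|\big).$$

(ii) For every $c$, the number of paths $ilbc$ with $ilb$ forward and $bc$ newest is $O(\ell(B+\ell))$.

(iii) Let $\mathcal M$ be a collection, with a fixed finite index set, of martingales $M_t=\sum_{s\le t}\zeta_s\xi_s\phi_s$ with predictable $\phi_s$ and $V_t=\sum_{s\le t}\zeta_s\phi_s^2\le\omega^{50}$. Then $M_t^2\lesssim(\ell+\log|\mathcal M|)(1+V_t)$ for all members and all $t$.

*Proof.* For $v\in[0,1]$ we have $Ee^{\zeta v}\le e^{2pv}$. So for predictable $v_t\in[0,1]$,
$$\mathbb P\Big(\sum_t\zeta_tv_t>2p\sum_tv_t+x\Big)\le e^{-x}.\tag{6}$$
In particular, (6) applies to binomial variables.

(i) The bound on $N$ is immediate. The number $w_b$ is at most the number of nodes linked to both $i$ and $b$, which is binomial with mean at most $2Qp^2$. Take $x=C\ell$ and a union bound over $b$. The count $e(S,S')$ is at most twice a binomial variable of mean at most $p|S||S'|$. Take $x=C\ell(|S|+|S'|)$ and a union bound over the sizes and over the at most $(2Q+1)^{|S|+|S'|}$ sets of those sizes.

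(ii) Let $W_0=C(B+\ell)$ be the bound on $w_b$, and fix $c$. Apply (6) with $v_t=\min\{1,w_b(t-1)/W_0\}$ when $e_t=bc$, and $v_t=0$ when $c\notin e_t$. Each pair $bc$ is read at most once, so the count is at most $4pN+C\ell W_0$. Enlarging the constants covers the union over $c$ and the events used from (i).

(iii) By Hoeffding's lemma, $\exp(\lambda M_t-\lambda^2V_t/2)$ is a supermartingale. It ever exceeds $e^x$ with probability at most $e^{-x}$. Apply this to $\lambda=\pm\sqrt{x/2^h}$ for $0\le h\le C\ell$, with $x=C\ell+\log|\mathcal M|$. The choice of $h$ with $2^h\le1+V_t<2^{h+1}$ gives $M_t^2\le4x(1+V_t)$. ∎

### C.2 Lemma 5 and its proof

**Lemma 5.** On the event of Lemma 4(i), every load is $O(\ell^2(B+\ell))$.

*Proof.* We use a halving argument of the kind found in online load balancing (Azar, Naor and Rom, 1995). Let
$$W=1+\Big\lceil4C_0\Big(p\sum_bw_b+\ell\max_bw_b\Big)\Big\rceil\lesssim\ell(B+\ell).$$
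Let $S_h$ be the set of nodes with final load at least $hW$. Let $O_h$ be the set of nodes with at least $\Lambda$ links into $S_h$.

Each $c\in S_{h+1}$ received at least $W$ increments while its load was already at least $hW$. If such an increment came from $ilb$, then the $\Lambda$ exempt neighbors of $b$ had loads at least as high, so $b\in O_h$. Since $S_{h+1}\subseteq S_h$,
$$W|S_{h+1}|\le\sum_{b\in O_h}w_b\,e(\{b\},S_h)=\sum_{m=1}^{\max_bw_b}e\big(\{b\in O_h:w_b\ge m\},S_h\big).$$

For any $O\subseteq O_h$ we have $e(O,S_h)\ge\Lambda|O|\ge2C_0\ell|O|$. Lemma 4(i) then gives $e(O,S_h)\le2C_0(p|O|+\ell)|S_h|$. Summing over $m$ yields $W|S_{h+1}|\le W|S_h|/2$. So $S_h$ is empty once $2^h>2Q+1$, and every load is $O(\ell W)$. ∎
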